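# How Much of a Remedy Is Sign? A Square-Root Law for Signed Message Passing, and When Desirable Signs Attain It

Claude

*Autonomous unpublished manuscript*

## Abstract

Signed Message Passing (SMP) is a common way to adapt Graph Neural Networks to heterophilic graphs. Liang et al. (2024) showed that, in a block model with more than two classes, it oversmooths even when every sign is *desirable*, i.e., agrees with the labels. We ask how much other graphs and other signs can help. Suppose the normalized adjacency matrix has second singular value at most $\rho<1$ and bounds the magnitudes of all coefficients. We prove that linear SMP, with arbitrary layer-dependent signs, contracts the $r$-th direction of the class means at rate at most $\sqrt{\rho+(1-\rho)/r}$. For $r\ge3$ and $\rho>(r+5)/(4r)$, we construct heterophilic graphs on which desirable signs come arbitrarily close to this rate. When $r$ and the number of balanced classes grow, we determine the optimum for every $\rho\in(0,1)$. Arbitrary signs achieve $\sqrt\rho$. Desirable signs at full magnitude achieve $\sqrt\rho$ if $\rho\ge1/4$, but only $3\rho-4\rho^2$ if $\rho<1/4$. Our main matrix inequality also gives an optimal collapse bound for multiset-to-multiset layers whose updates do not increase norms.

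## 1. Introduction

Graph Neural Networks (GNNs) compute node embeddings by repeatedly averaging over neighborhoods. With many layers, this averaging erases the differences between classes, a problem known as oversmoothing. For ordinary graph convolution, its speed is governed by the second singular value of the propagation matrix (Oono & Suzuki, 2020).

Signed Message Passing (SMP) allows negative coefficients, so that dissimilar neighbors repel each other (Bo et al., 2021; Yan et al., 2022). The natural target is the *desirable* signing, which is positive within classes and negative across them. Liang et al. (2024, Theorem 2.4) showed that reaching this target is not enough. In a block model with $C$ classes and edge probabilities $p$ within and $q$ across classes, each layer multiplies the differences between expected class means by
$$\frac{p+q}{p+(C-1)q},\tag{1}$$
which is below one when $C>2$ and $q>0$. They proposed multiset-to-multiset (*m-2-m*) message passing as a replacement.

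However, Eq. (1) concerns one family of graphs and one signing. It does not say how slowly SMP can oversmooth on other graphs, or whether the desirable signing is the best choice.

In this work, we treat these as extremal problems. The answer has a threshold. With many balanced classes, the desirable signing reaches the best possible rate exactly when the second singular value is allowed to be at least $1/4$.

We make three contributions:

- **Bounds:** We prove a majorization inequality for signed and vector-valued coefficients, which extends a line of spectral comparisons discussed in Section 5. It bounds normalized linear SMP on every graph. For the desirable signing on good expanders with small classes, we prove a stronger bound.
- **Constructions:** We build graphs that match the first bound for $r\ge3$ directions and $\rho>(r+5)/(4r)$. They match both bounds for all $\rho\in(0,1)$ as $r\to\infty$.
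- **Chunks:** For normalized *m-2-m* layers whose updates do not increase norms, we show that the distance of the embeddings from rank one is square-summable over depth. The constant is optimal.

## 2. Limitations of Signed Message Passing on Arbitrary Graphs

This section gives one limitation that applies to all signs and one that applies to desirable signs. The proofs are in Appendix A.

### 2.1 Preliminaries

**Basic notation.** We write $\sigma_1(\mathbf M)\ge\sigma_2(\mathbf M)\ge\cdots$ for the singular values of $\mathbf M$, padded with zeros. The spectral norm is $\|\mathbf M\|$, and $\langle\cdot,\cdot\rangle$ is the Euclidean or Frobenius inner product.

Graphs are undirected, with $N$ nodes, none of them isolated. Node $i$ has label $y_i\in[C]$, and the smallest class has $N_{\min}\ge1$ nodes. Let $\mathbf P=\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2}$ be the normalized adjacency matrix, so that $\|\mathbf P\|=1$. Throughout, $\rho\in(0,1)$ is an upper bound on $\sigma_2(\mathbf P)$.

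**Message passing.** Given features $\mathbf X$, linear SMP computes
$$\mathbf H^{(K)}=\mathcal A^{(K)}\cdots\mathcal A^{(1)}\mathbf X.\tag{2}$$

**Definition 2.1 (Admissible matrices).** A matrix $\mathcal A$ is *admissible* if $|\mathcal A_{ij}|\le\mathbf P_{ij}$ for all $i,j$. The *desirable signing* $\mathcal A^{\rm des}$ has entries $\mathbf P_{ij}$ if $y_i=y_j$, and $-\mathbf P_{ij}$ otherwise.

The matrix behind Eq. (1) is $\mathcal A^{\rm des}$. A general admissible matrix need not be symmetric, and it may depend on the labels and on the current embeddings.

**Definition 2.2 (Class separation).** Let $\bar{\mathbf h}_c$ be the mean row of $\mathbf H$ over class $c$. For $r<C$, $\Delta_r(\mathbf H)$ is the $r$-th singular value of the matrix with rows $\bar{\mathbf h}_c-\frac1C\sum_b\bar{\mathbf h}_b$.

Thus $\Delta_2=0$ when the class means are collinear, and $\Delta_{C-1}=0$ when they are affinely dependent. The recursion behind Eq. (1) multiplies every $\Delta_r$ by the same factor.

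On general graphs, $\Delta_1$ need not decay. For instance, if $C=3$ and no edge joins classes 1 and 3, then negating the rows and columns of class 2 turns $\mathcal A^{\rm des}$ into $\mathbf P$. The relevant range is therefore $r\ge2$.

### 2.2 Limitation 1: A Square-Root Law for All Signs

We state the basic inequality for several matrices at once, because Section 4 needs this form.

**Theorem 2.3 (Square-root law).** *Let $\mathbf P$ be any $N\times N$ matrix with nonnegative entries. Let $\mathcal A$ be the vertical stack of $N\times N$ matrices $\mathcal A_1,\dots,\mathcal A_\omega$ satisfying*
$$\sum_{t=1}^\omega(\mathcal A_t)_{ij}^2\le\mathbf P_{ij}^2\quad\text{for all }i,j.\tag{3}$$
*Then, for every $r\le N$,*
$$\sum_{k=1}^r\sigma_k(\mathcal A)^2\le\|\mathbf P\|\sum_{k=1}^r\sigma_k(\mathbf P).$$

Only the left side is squared. This leads to the rate
$$R_r(\rho):=\sqrt{\rho+\frac{1-\rho}{r}}.$$

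**Theorem 2.4 (Oversmoothing under arbitrary signs).** *If $\sigma_2(\mathbf P)\le\rho$ and all matrices in Eq. (2) are admissible, then for every $r<C$,*
$$\Delta_r(\mathbf H^{(K)})\le R_r(\rho)^K\,\frac{\|\mathbf X\|}{\sqrt{N_{\min}}}.$$

Since $R_2(\rho)<1$, the class means approach a line exponentially fast, however the signs are chosen. For comparison, unsigned propagation has rate at most $\rho$ for every $r\ge2$.

### 2.3 Limitation 2: Desirable Signs Gain Less on Good Expanders

**Theorem 2.5 (Oversmoothing under desirable signs).** *Suppose that $\sigma_2(\mathbf P)\le\rho$ and that no class holds more than a fraction $\tau$ of the total degree. Let $r<C$ and $\bar\rho=\rho+\max(1/r,\tau)$. If $\bar\rho\le1/4$ and every layer uses $\mathcal A^{\rm des}$, then*
$$\Delta_r(\mathbf H^{(K)})\le(3\bar\rho-4\bar\rho^2)^K\,\frac{\|\mathbf X\|}{\sqrt{N_{\min}}}.$$

Intuitively, small classes in a good expander contain few edges. Most desirable signs are then negative, so $\mathcal A^{\rm des}$ stays close to $-\mathbf P$.

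## 3. Graphs on Which Signs Help Most

### 3.1 Construction

**Core idea: latent positions.** In the block model behind Eq. (1), a node is described by its label alone. The desirable signs then ask three classes to point in mutually opposite directions, which is impossible. We remove this conflict by giving each node a position on a sphere. Same-class edges join aligned positions, and cross-class edges join opposed positions.

**Definition 3.1 (Spherical block model).** The parameters are $\eta,c_+,c_-\in(0,1)$. A random edge $((\mathbf x,a),(\mathbf x',b))$ is drawn as follows. First, $(\mathbf x,a)$ is uniform on $S^{r-1}\times[C]$. Then:

- With probability $\eta$, set $b=a$ and draw $\mathbf x'\in S^{r-1}$ uniformly subject to $\langle\mathbf x,\mathbf x'\rangle=c_+$.
- Otherwise, draw $b\ne a$ uniformly and draw $\mathbf x'\in S^{r-1}$ uniformly subject to $\langle\mathbf x,\mathbf x'\rangle=-c_-$.

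Under desirable signs, the $r$ coordinates of $\mathbf x$ are eigenfunctions with eigenvalue $\eta c_++(1-\eta)c_-$. Lemma A.2 turns this model into finite simple graphs. It places more nodes of each class on one side of the sphere, so that the class means detect all $r$ coordinates.

### 3.2 Optimal Rates

**Definition 3.2 (Optimal rates).** A labeled graph is *balanced* if its classes have equal size and none holds more than a fraction $2/C$ of the total degree. Let $\Lambda_{C,r}(\rho)$ be the supremum of
$$\limsup_{K\to\infty}\Delta_r(\mathbf H^{(K)})^{1/K}$$
over balanced graphs with $\sigma_2(\mathbf P)\le\rho$, all features, and all sequences of admissible matrices. Let $\Lambda^{\rm des}_{C,r}(\rho)$ be the same supremum when every layer uses $\mathcal A^{\rm des}$.

Theorem 2.4 gives $\Lambda^{\rm des}_{C,r}\le\Lambda_{C,r}\le R_r$.

**Theorem 3.3 (Sharpness for a fixed number of classes).** *Let $r<C$.*

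*(a) If $r\ge3$ and $\rho>(r+5)/(4r)$, then*
$$\Lambda^{\rm des}_{C,r}(\rho)=\Lambda_{C,r}(\rho)=R_r(\rho).$$
*More precisely, let $0<\varepsilon<R_r(\rho)$ and let $N$ be a sufficiently large multiple of $C$. There is a balanced simple graph with $\sigma_2(\mathbf P)\le\rho$ whose fraction of same-class edges is within $\varepsilon$ of $1/4$. On it, $\mathcal A^{\rm des}$ and one-hot class features give*
$$\frac{(R_r(\rho)-\varepsilon)^K}{9Cr}\le\Delta_r(\mathbf H^{(K)})\le R_r(\rho)^K\quad\text{for all even }K.$$

*(b) If $r\ge5$ and $\rho>6/((r-1)(r-2))$, then $\Lambda_{C,r}(\rho)=R_r(\rho)$. This value is approached using one symmetric signing at every layer.*

*(c) If $r=2$, both optimal rates equal $1-(1+o(1))(1-\rho)/4$ as $\rho\to1$.*

The graphs in (a) have the same limiting class-to-class edge frequencies as a block model for which Eq. (1) is at most $1/2$. Yet their rate can be arbitrarily close to one. These frequencies therefore do not determine how fast SMP oversmooths.

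**Theorem 3.4 (A threshold at $1/4$).** *Fix $\rho\in(0,1)$, and let $r\to\infty$ with any $C>r$. Then*
$$\Lambda_{C,r}(\rho)\to\sqrt\rho,\qquad
\Lambda^{\rm des}_{C,r}(\rho)\to\begin{cases}3\rho-4\rho^2,&\rho\le1/4,\\ \sqrt\rho,&\rho\ge1/4.\end{cases}$$

Below the threshold, the two limits differ by $\sqrt\rho\,(1+\sqrt\rho)(1-2\sqrt\rho)^2>0$. At $\rho=0.01$, for example, the desirable signing achieves $0.0296$, while other signings achieve $0.1$.

## 4. Multiset-to-Multiset Message Passing

**Setup.** An *m-2-m* layer aggregates the neighbors into $\omega$ chunks and concatenates the results. We consider
$$\mathbf H^{(k)}=\psi_k\Big(\big[\mathcal A^{(k)}_1\mathbf H^{(k-1)}\,\Vert\cdots\Vert\,\mathcal A^{(k)}_\omega\mathbf H^{(k-1)}\big]\Big),\qquad\mathbf H^{(0)}=\mathbf X.\tag{4}$$
The coefficients satisfy Eq. (3), and $\psi_k$ acts on each row with $\|\psi_k(\mathbf z)\|\le\|\mathbf z\|$.

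Eq. (3) covers hard and soft chunk assignments weighted by $\mathbf P$, with or without signs. An example of $\psi_k$ is a weight matrix of norm at most one followed by ReLU. Taking $\omega=1$ gives nonlinear SMP.

**Theoretical result.** Let $\Gamma(\mathbf H)=\sum_{j\ge2}\sigma_j(\mathbf H)^2$, the squared distance from $\mathbf H$ to the matrices of rank at most one. For $C\ge3$, we have $\Gamma(\mathbf H)\ge N_{\min}\Delta_2(\mathbf H)^2$.

**Theorem 4.1 (Collapse with any number of chunks).** *If $\sigma_2(\mathbf P)\le\rho$, every network of the form (4) satisfies*
$$\sum_{K=0}^\infty\Gamma(\mathbf H^{(K)})\le\frac{\|\mathbf X\|_F^2}{1-\rho}.$$
*For every $\rho\in(0,1)$, the constant $1/(1-\rho)$ is optimal.*

Chunks nevertheless have an advantage over linear SMP, because their decay need not be exponential.

**Proposition 4.2 (Slow decay with chunks).** *Let $\varepsilon_k\in[0,1)$ be square-summable. On every regular labeled graph, some linear network of the form (4), with $C+1$ label-dependent chunks, has $\Delta_r(\mathbf H^{(K)})\ge c\,\varepsilon_K$ for all $r<C$ and $K\ge1$, where $c>0$. If $(\varepsilon_k)$ is summable, the chunk scores can be probability vectors.*

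This is consistent with Theorem 3.7 of Liang et al. (2024), which shows that chunks can separate class means that have met. Theorem 4.1 limits how large the separation can remain over many layers.

## 5. Related Work

**Analysis of signed message passing.** Our starting point is Liang et al. (2024), from whom we take desirable signs and chunks. Altafini (2013) relates the limits of signed consensus to structural balance. Wang et al. (2025) use structural balance to design propagation rules that resist oversmoothing. We instead optimize the rate over graphs and signs.

**Oversmoothing analysis.** Oono & Suzuki (2020) bound the rate of unsigned convolution by the graph spectrum and the weight norms. Roth & Liebig (2023) describe oversmoothing as rank collapse. Theorems 2.4 and 4.1 follow these viewpoints, with coefficients that may change sign at every layer.

**Comparing signed and unsigned spectra.** The idea of squaring inner products to remove signs comes from work on threshold rank. Building on Barak et al. (2011), Buhai et al. (2025) show that if $\mathbf P$ has $t$ eigenvalues at most $-\lambda$, then it has at least $\theta^2t$ eigenvalues at least $(\lambda^2-\theta)/(1-\theta)$. Anderson et al. (2025) adapt this argument to general symmetric signings.

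The closest result is by Ding et al. (2026, Corollary 3.7). They improve $\theta^2t$ to $\theta t$ by comparing eigenvalue sums, with weights taken from the diagonal of a spectral projection. Setting $t=r$ and letting $\theta\downarrow1/r$ there already gives the expression $R_r$, as a bound on negative eigenvalues. We do not claim that expression as new.

Theorem 2.3 follows the same squaring strategy, but its weights also involve the singular vectors of $\mathbf P$. This controls sums of *squared* singular values, for nonsymmetric and vector-valued coefficients, as Theorem 4.1 requires. To our knowledge, this inequality, its attainment by desirable signs, and the threshold in Theorem 3.4 are new. Graphs on spheres are a classical source of extremal examples (Feige & Schechtman, 2002).

## 6. Conclusion

For normalized linear SMP, $R_r(\rho)$ bounds the rate on every graph, and desirable signs approach it when $r\ge3$ and $\rho>(r+5)/(4r)$. With many balanced classes and $r\to\infty$, the desirable signing is optimal exactly when $\rho\ge1/4$.

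Like Eq. (1), our results concern the absolute separation of class means rather than classification accuracy. They do not cover the LayerNorm and initial residual connections used in the M2M-GNN implementation. Theorems 2.5 and 3.4 concern desirable signs at full magnitude. We have not determined the optimal rates for fixed $r$ and small $\rho$, or for graphs of a prescribed small degree.

## Appendix A. Proofs

We use two standard inequalities (Horn & Johnson, 1991, Chapter 3):
$$\prod_{k\le r}\sigma_k(\mathbf M\mathbf M')\le\prod_{k\le r}\sigma_k(\mathbf M)\sigma_k(\mathbf M'),\qquad|\langle\mathbf M,\mathbf M'\rangle|\le\sum_k\sigma_k(\mathbf M)\sigma_k(\mathbf M').\tag{5}$$
Class averaging has norm $N_{\min}^{-1/2}$, and centering has norm one. Hence
$$\Delta_r(\mathbf H)\le\sigma_r(\mathbf H)/\sqrt{N_{\min}}.\tag{6}$$

### A.1 Proof of Theorems 2.3 and 2.4

For a stack $\mathbf B$ of $\omega$ matrices of size $N\times N$, let $\mathbf B_{ij}\in\mathbb R^\omega$ collect their $(i,j)$ entries.

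**Lemma A.1.** *Let $\mathbf B$ have rank at most $r\le N$, and let $\gamma>\sum_{k\le r}\sigma_k(\mathbf P)$. There are unit vectors $\mathbf v,\mathbf w\in\mathbb R^N$ with positive entries such that*
$$\sum_{i,j}\mathbf P_{ij}\frac{\|\mathbf B_{ij}\|^2}{v_iw_j}\le\gamma\|\mathbf B\|_F^2.$$

*Proof.* Write $\mathbf B=\mathbf G\Sigma\mathbf F^\top$, where $\Sigma$ is diagonal and $\mathbf G,\mathbf F$ have $r$ orthonormal columns. Let $\mathbf G_i\in\mathbb R^{\omega\times r}$ consist of the rows of $\mathbf G$ belonging to node $i$. Let $\mathbf f_j^\top$ be row $j$ of $\mathbf F$. Then $\mathbf B_{ij}=\mathbf G_i\Sigma\mathbf f_j$, and
$$\sum_j\|\mathbf B_{ij}\|^2=\|\mathbf G_i\Sigma\|_F^2=:x_i,\qquad\sum_i\|\mathbf B_{ij}\|^2=\|\Sigma\mathbf f_j\|^2=:x'_j.$$

**Choice of weights.** Let $\mathbf p_k,\mathbf q_k$ be the singular vectors of $\mathbf P$. Put $t=\sigma_r(\mathbf P)$ and $d_k=\sigma_k(\mathbf P)-t$ for $k\le r$. Split $\mathbf P=\mathbf P'+\mathbf P''$, where $\mathbf P'=\sum_{k\le r}d_k\mathbf p_k\mathbf q_k^\top$ and $\|\mathbf P''\|\le t$. Define the nonnegative numbers
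$$\alpha_i^2=\sum_{k\le r}d_k\mathbf p_k(i)^2,\qquad\beta_j^2=\sum_{k\le r}d_k\mathbf q_k(j)^2,$$
$$v_i^2=\alpha_i^2+t\|\mathbf G_i\|_F^2+\kappa,\qquad w_j^2=\beta_j^2+t\|\mathbf f_j\|^2+\kappa.$$
Then $\|\mathbf v\|^2=\|\mathbf w\|^2=\sum_{k\le r}\sigma_k(\mathbf P)+N\kappa$. Choose $\kappa>0$ to make this equal $\gamma$, and put $\mathbf Z_{ij}=\|\mathbf B_{ij}\|^2/(v_iw_j)$. It suffices to prove $\langle\mathbf P,\mathbf Z\rangle\le\|\mathbf B\|_F^2$ and then normalize $\mathbf v$ and $\mathbf w$.

**The term $\mathbf P'$.** Cauchy–Schwarz gives $|\mathbf P'_{ij}|\le\alpha_i\beta_j$. By AM–GM,
$$\langle\mathbf P',\mathbf Z\rangle\le\frac12\sum_i\frac{\alpha_i^2}{v_i^2}x_i+\frac12\sum_j\frac{\beta_j^2}{w_j^2}x'_j.$$

**The term $\mathbf P''$.** We have $\mathbf Z_{ij}=\langle\mathbf L_i,\mathbf L'_j\rangle$, where $\mathbf L_i=\mathbf G_i^\top\mathbf G_i\Sigma/v_i$ and $\mathbf L'_j=\Sigma\mathbf f_j\mathbf f_j^\top/w_j$. Therefore
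$$\langle\mathbf P'',\mathbf Z\rangle\le\frac t2\sum_i\|\mathbf L_i\|_F^2+\frac t2\sum_j\|\mathbf L'_j\|_F^2\le\frac12\sum_i\frac{t\|\mathbf G_i\|_F^2}{v_i^2}x_i+\frac12\sum_j\frac{t\|\mathbf f_j\|^2}{w_j^2}x'_j.$$
The two bounds add up to at most $\frac12\sum_ix_i+\frac12\sum_jx'_j=\|\mathbf B\|_F^2$. ∎

*Proof of Theorem 2.3.* Let $\mathbf B$ be the rank-$r$ truncation of the singular value decomposition of $\mathcal A$. Then $E:=\sum_{k\le r}\sigma_k(\mathcal A)^2=\|\mathbf B\|_F^2=\langle\mathcal A,\mathbf B\rangle$. By Eq. (3), Cauchy–Schwarz and Lemma A.1,
$$E^2\le\Big(\sum_{i,j}\mathbf P_{ij}\|\mathbf B_{ij}\|\Big)^2\le(\mathbf v^\top\mathbf P\mathbf w)\sum_{i,j}\mathbf P_{ij}\frac{\|\mathbf B_{ij}\|^2}{v_iw_j}\le\|\mathbf P\|\,\gamma E.$$
Let $\gamma\downarrow\sum_{k\le r}\sigma_k(\mathbf P)$. ∎

*Proof of Theorem 2.4.* By AM–GM and Theorem 2.3, each admissible matrix satisfies $\prod_{k\le r}\sigma_k(\mathcal A)\le R_r(\rho)^r$. Let $\mathcal T=\mathcal A^{(K)}\cdots\mathcal A^{(1)}$. By Eq. (5),
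$$\sigma_r(\mathcal T)^r\le\prod_{k\le r}\sigma_k(\mathcal T)\le R_r(\rho)^{rK}.$$
Now use $\sigma_r(\mathcal T\mathbf X)\le\sigma_r(\mathcal T)\|\mathbf X\|$ and Eq. (6). ∎

### A.2 Proof of Theorem 2.5

Let $\mathbf P^{\rm in}$ keep only the same-class entries of $\mathbf P$. Let $\mathbf e$ be the unit vector proportional to the square roots of the degrees. Then
$$-\rho\mathbf I\preceq\mathbf P\preceq\rho\mathbf I+(1-\rho)\mathbf e\mathbf e^\top.$$
The restriction of $\mathbf e$ to a class has squared norm at most $\tau$. Passing to the diagonal blocks gives $\|\mathbf P^{\rm in}\|\le\bar\rho$.

Let $\mathbf B=\frac1r\sum_{k\le r}\mathbf a_k\mathbf b_k^\top$, where $\mathbf a_k,\mathbf b_k$ are the top singular vectors of $\mathcal A^{\rm des}$. Thus $\|\mathbf B\|_F^2=1/r$. Take $\mathbf v,\mathbf w$ from Lemma A.1 with $\gamma=r\bar\rho>1+(r-1)\rho$. Define
$$m_{ij}=\mathbf P_{ij}v_iw_j,\qquad c_{ij}=\mathbf B_{ij}/(v_iw_j).$$
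We have four bounds:
$$\sum m_{ij}\le1,\qquad\sum_{y_i=y_j}m_{ij}\le\bar\rho,\qquad\Big|\sum m_{ij}c_{ij}\Big|\le\bar\rho,\qquad\sum m_{ij}c_{ij}^2\le\bar\rho.$$
The first two follow from the norms of $\mathbf P$ and $\mathbf P^{\rm in}$. The third is Eq. (5) applied to $\langle\mathbf P,\mathbf B\rangle$, and the fourth is Lemma A.1.

For $s\in\{\pm1\}$ and every real $c$,
$$sc\le c^2+4\bar\rho^2+(1-4\bar\rho)\big(\mathbb 1[s=1]-c\big).$$
Indeed, the right side minus the left is $(c-1+2\bar\rho)^2$ for $s=1$, and $(c+2\bar\rho)^2$ for $s=-1$.

Apply this to $c_{ij}$ with the desirable sign of $(i,j)$, and sum with weights $m_{ij}$. Since $1-4\bar\rho\ge0$,
$$\sigma_r(\mathcal A^{\rm des})\le\langle\mathcal A^{\rm des},\mathbf B\rangle\le\bar\rho+4\bar\rho^2+2\bar\rho(1-4\bar\rho)=3\bar\rho-4\bar\rho^2.$$
The matrix $\mathcal A^{\rm des}$ is symmetric, so $\sigma_r((\mathcal A^{\rm des})^K)=\sigma_r(\mathcal A^{\rm des})^K$. Eq. (6) finishes the proof. ∎

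### A.3 From Latent Models to Finite Graphs

Let $2\le r<C$. A *$(\rho_0,\lambda)$-model*, with $\rho_0<1$ and $\lambda>0$, is a random pair $(\mathbf x,a),(\mathbf x',b)\in S^{r-1}\times[C]$ together with a sign $s$. Its law is invariant under exchanging the endpoints, and it satisfies the following conditions.

1. The label $a$ is uniform and independent of $\mathbf x$. Also $\mathbb E\mathbf x=0$ and $\mathbb E\mathbf x\mathbf x^\top=\mathbf I/r$.
2. Either $s=1$ exactly when $a=b$ (a *desirable* model), or $\langle\mathbf x,\mathbf x'\rangle=s\lambda$ almost surely.
3. $\mathbb E[s\mathbf x'\mid\mathbf x,a]=\lambda\mathbf O\mathbf x$ for a symmetric orthogonal matrix $\mathbf O$.
4. The operator $\mathsf Pf(\mathbf x,a)=\mathbb E[f(\mathbf x',b)\mid\mathbf x,a]$ has norm at most $\rho_0$ on mean-zero functions in $L^2$.

**Lemma A.2.** *Fix a $(\rho_0,\lambda)$-model and $0<\varepsilon<\lambda$. For every sufficiently large multiple $N$ of $C$, there is a balanced simple graph with $\sigma_2(\mathbf P)\le\rho_0+\varepsilon$ and a symmetric signing $\mathcal A$ of $\mathbf P$ such that*
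$$\Delta_r(\mathcal A^K\mathbf Y)\ge\frac{(\lambda-\varepsilon)^K}{9Cr}\quad\text{for all even }K.$$
*Here $\mathbf Y$ is the one-hot label matrix. The fraction of same-class edges is within $\varepsilon$ of $\Pr(a=b)$. For a desirable model, $\mathcal A=\mathcal A^{\rm des}$.*

*Proof.* Let $\mu$ be the law of $(\mathbf x,a)$. Choose $\mathbf U\in\mathbb R^{C\times r}$ with orthonormal columns orthogonal to the all-ones vector. Its rows $\mathbf u_a$ have norm at most one. Put
$$m(\mathbf x,a)=\sqrt{1-\|\mathbf u_a\|^2/(4r)}+\tfrac12\langle\mathbf x,\mathbf u_a\rangle.$$
Then $m>2/5$ and $\mathbb E[m^2\mid a]=1$.

**Step 1: the graph.** Partition the space into finitely many cells, each within one class and of diameter at most $\delta<\lambda$. Discard the null cells. Let $\mu_I=\mu(I)$ and $n_I=\int_Im^2\,d\mu$. Let $\nu_{IJ}$ be the probability that the endpoints lie in $I$ and $J$. By condition 2, $s$ takes a single value $s_{IJ}$ on this event.

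Place $N_I=Nn_I+O(1)$ nodes in cell $I$, rounding so that every class has exactly $N/C$ nodes. Join distinct nodes in $I$ and $J$ independently with probability $\theta\nu_{IJ}/(n_In_J)$, and give the edge the sign $s_{IJ}$. The constant $\theta>0$ is chosen to make all these probabilities at most one.

With probability tending to one as $N\to\infty$, the scalar and matrix Bernstein inequalities (Tropp, 2012) give:

- Every node in $I$ has degree $(1+o(1))\theta N\mu_I/n_I$.
- The fraction of same-class edges is $\Pr(a=b)+o(1)$.
- The signed and unsigned adjacency matrices are within $O(\sqrt{N\log N})$ of their expectations in spectral norm.

Fix such graphs. Each class holds a fraction $1/C+o(1)$ of the total degree, so the graphs are balanced for large $N$.

**Step 2: the spectrum.** Let $\Pi$ be the orthogonal projection of $L^2(\mu)$ onto functions that are constant on cells. Embed these functions isometrically in $\mathbb R^N$ by $(\iota f)_i=f(I)\sqrt{\mu_I/N_I}$ for $i\in I$. Put $\mathsf Af=\mathbb E[sf(\mathbf x',b)\mid\mathbf x,a]$, which is a contraction.

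The matrix $\iota\Pi\mathsf P\Pi\iota^*$ has entries $\nu_{IJ}/\sqrt{\mu_I\mu_JN_IN_J}$. Replacing $\mathsf P$ by $\mathsf A$ multiplies them by $s_{IJ}$. Step 1 therefore gives
$$\|\mathbf P-\iota\Pi\mathsf P\Pi\iota^*\|=o(1),\qquad\|\mathcal A-\iota\Pi\mathsf A\Pi\iota^*\|=o(1).$$
Since $\Pi$ preserves constants and means, condition 4 yields $\sigma_2(\mathbf P)\le\rho_0+o(1)$.

**Step 3: slow directions.** For a unit vector $\mathbf z\in\mathbb R^r$, let $g_{\mathbf z}=\sqrt r\langle\mathbf x,\mathbf z\rangle$ and $\hat{\mathbf g}_{\mathbf z}=\iota\Pi g_{\mathbf z}$. We have $\|\hat{\mathbf g}_{\mathbf z}\|\le1$ and $\|g_{\mathbf z}-\Pi g_{\mathbf z}\|\le\sqrt r\,\delta$. Condition 3 gives $\mathsf Ag_{\mathbf z}=\lambda g_{\mathbf O\mathbf z}$. Hence, uniformly in $\mathbf z$,
$$\|\mathcal A\hat{\mathbf g}_{\mathbf z}-\lambda\hat{\mathbf g}_{\mathbf O\mathbf z}\|\le\sqrt r\,\delta+o(1).$$
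Applying this twice, with $\mathbf O^2=\mathbf I$, gives $\|(\mathcal A^2-\lambda^2\mathbf I)\hat{\mathbf g}_{\mathbf z}\|\le2\sqrt r\,\delta+o(1)$.

Let $\mathbf Q$ project onto the eigenspaces of $\mathcal A$ whose eigenvalues have modulus at least $\lambda-\varepsilon$. Since $\lambda^2-(\lambda-\varepsilon)^2\ge\lambda\varepsilon$,
$$\|(\mathbf I-\mathbf Q)\hat{\mathbf g}_{\mathbf z}\|\le\frac{2\sqrt r\,\delta+o(1)}{\lambda\varepsilon}.$$

**Step 4: class means.** Consider the unit vector $\boldsymbol\phi_{\mathbf z}=\sqrt{C/N}\,\mathbf Y\mathbf U\mathbf z$. On cell $I$, the number $\sqrt{n_I/\mu_I}$ is within $\delta$ of $m$. Thus, uniformly in $\mathbf z$,
$$\langle\boldsymbol\phi_{\mathbf z},\hat{\mathbf g}_{\mathbf z}\rangle=\sqrt C\,\mathbb E\big[\langle\mathbf u_a,\mathbf z\rangle\,m\,g_{\mathbf z}\big]+O(\delta)+o(1)=\frac1{2\sqrt{Cr}}+O(\delta)+o(1).$$
Choose $\delta$ small and then $N$ large. Together with Step 3, this gives $\|\mathbf Q\boldsymbol\phi_{\mathbf z}\|\ge1/(3\sqrt{Cr})$ for every unit $\mathbf z$.

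The class means of $\mathcal A^K\mathbf Y$ are the rows of $\mathbf M=\frac CN\mathbf Y^\top\mathcal A^K\mathbf Y$. For even $K$,
$$\mathbf z^\top\mathbf U^\top\mathbf M\mathbf U\mathbf z=\boldsymbol\phi_{\mathbf z}^\top\mathcal A^K\boldsymbol\phi_{\mathbf z}\ge\frac{(\lambda-\varepsilon)^K}{9Cr}.$$
Centering the rows of $\mathbf M$ does not change $\mathbf U^\top\mathbf M$. Hence $\Delta_r\ge\sigma_r(\mathbf U^\top\mathbf M\mathbf U)$, which proves the claim. ∎

### A.4 The Spectrum of the Spherical Block Model

Let $r\ge3$. We use the following classical facts (Atkinson & Han, 2012, Chapter 2). Averaging over $\{\mathbf x':\langle\mathbf x,\mathbf x'\rangle=c\}$ multiplies spherical harmonics of degree $\ell$ by
$$G_\ell(c)=\mathbb E\big(c+\mathrm i\zeta\sqrt{1-c^2}\big)^\ell,\tag{7}$$
where $\zeta$ is one coordinate of a uniform point of $S^{r-2}$. In particular, $G_\ell(-c)=(-1)^\ell G_\ell(c)$, and
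$$G_0=1,\qquad G_1=c,\qquad G_2=\frac{rc^2-1}{r-1},\qquad G_3=c\,\frac{(r+2)c^2-3}{r-1}.$$

Split the functions of the label into constants and mean-zero functions. The operator $\mathsf P$ of Definition 3.1 then has an orthogonal eigenbasis with eigenvalues
$$\eta\,G_\ell(c_+)+(1-\eta)\,\chi\,(-1)^\ell G_\ell(c_-),\qquad\ell\ge0,\quad\chi\in\Big\{1,-\frac1{C-1}\Big\}.\tag{8}$$
The pair $(\ell,\chi)=(0,1)$ corresponds to the constant function.

**Lemma A.3.** *Let $\lambda=R_r(\rho)$, so that $G_2(\lambda)=\rho$. Then $|G_\ell(\lambda)|\le\rho$ for all $\ell\ge4$ in each of these cases:*

- *$r\ge5$ and $\rho\ge6/((r-1)(r-2))$;*
- *$r=4$ and $\rho\ge1/2$;*
- *$r=3$ and $\rho\ge2/3$.*

*One of them applies whenever $r\ge3$ and $\rho\ge(r+5)/(4r)$.*

*Proof.* Write $\lambda=\cos\vartheta$ with $0<\vartheta<\pi/2$. Then $\sin^2\vartheta=(1-\rho)(r-1)/r$.

**Case $r\ge5$.** Put $n=r-1$, so that $\mathbb E\zeta^2=1/n$ and $\mathbb E\zeta^4=3/(n(n+2))$. By Eq. (7),
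$$|G_\ell(\lambda)|\le\mathbb E\big(1-(1-\zeta^2)\sin^2\vartheta\big)^2=1-\frac{2(n-1)}{n+1}(1-\rho)+\frac{n(n-1)}{(n+1)(n+2)}(1-\rho)^2.$$
The right side is at most $\rho$ exactly when $\rho\ge6/(n(n-1))$.

**Case $r=4$.** Here $G_\ell(\lambda)=\sin((\ell+1)\vartheta)/((\ell+1)\sin\vartheta)$. If $(\ell+1)\vartheta\le\pi$, then $0\le G_\ell\le G_2$, because $\sin u/u$ decreases on $[0,\pi]$. Otherwise, $|G_\ell|\le\vartheta/(\pi\sin\vartheta)\le1/2$.

**Case $r=3$.** Here $G_\ell$ is the Legendre polynomial. The Dirichlet–Mehler formula and Bernstein's inequality (Szegő, 1975, Section 4.8 and Theorem 7.3.3) state that
$$G_\ell(\cos\vartheta)=\frac2\pi\int_0^\vartheta\frac{\cos((\ell+\frac12)u)\,du}{\sqrt{2\cos u-2\cos\vartheta}},\qquad G_\ell(\cos\vartheta)^2\le\frac2{\pi\ell\sin\vartheta}.$$
If $(\ell+3)\vartheta\le\pi$, then $|\cos((\ell+\frac12)u)|\le\cos(\frac52u)$ on $[0,\vartheta]$, so $|G_\ell|\le G_2$. Otherwise, $\ell\vartheta>4\pi/7$. Since $\sin^2\vartheta\le2/9$, we have $\vartheta\le\pi/6$ and $\sin\vartheta\ge3\vartheta/\pi$. Hence $G_\ell^2\le7/(6\pi)<4/9$. ∎

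### A.5 Proof of Theorem 3.3

The upper bounds follow from Theorem 2.4, using $\|\mathbf Y\|=\sqrt{N/C}$. For (a) and (b), we construct a $(\rho,R_r(\rho))$-model for every $\rho$ in the stated range. The claims then follow from Lemma A.2, applied at a slightly smaller $\rho$ with a sufficiently small error. Write $\lambda=R_r(\rho)$.

**(a)** Take the spherical block model with $\eta=1/4$, $c_+=c_-=\lambda$ and desirable signs. Conditions 1–3 hold with $\mathbf O=\mathbf I$. By Eq. (8), the eigenvalues are
$$G_\ell(\lambda)\,\frac{1+3\chi(-1)^\ell}{4}.\tag{9}$$
We check condition 4.

- For $\ell=0$ and $\chi\ne1$, the modulus is at most $1/4$.
- For even $\ell\ge2$, it is at most $\rho$ by Lemma A.3.
- For odd $\ell$, the fraction has modulus at most $1/2$, since $C\ge4$. Also $|G_\ell(\lambda)|\le\lambda$. This follows from Lemma A.3 for $\ell\ge5$, and from the explicit formulas and $\lambda^2>1/4$ for $\ell=1,3$.

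It remains to see that $\lambda/2\le\rho$. This holds because
$$4\rho^2-\rho=\rho(4\rho-1)\ge\frac{5\rho}r\ge\frac{1-\rho}r.$$

**(b)** Draw $\mathbf x,a,b,s$ independently and uniformly. Then draw $\mathbf x'$ uniformly subject to $\langle\mathbf x,\mathbf x'\rangle=s\lambda$. Conditions 1–3 hold with $\mathbf O=\mathbf I$. The nonzero eigenvalues of $\mathsf P$ are among the $G_\ell(\lambda)$ with $\ell$ even, and $\ell=0$ gives only the constants. Lemma A.3 gives condition 4.

**(c)** Fix $n\ge4$. Let $\mathbf x=(\cos u,\sin u)$, where $u$ is uniform on the $2n$ angles $\frac\pi n(j+\frac14)$ modulo $2\pi$. Let $\tilde{\mathbf x}$ have angle $-u\pm\frac\pi{2n}$, with a uniform sign. The law of $(\mathbf x,\tilde{\mathbf x})$ is invariant under exchange and under joint negation.

Independently, draw $(a,b)$ as in (a). Let $s$ be the desirable sign, and put $\mathbf x'=s\tilde{\mathbf x}$. Conditions 1–3 hold with $\lambda=\cos\frac\pi{2n}$ and $\mathbf O=\mathrm{diag}(1,-1)$.

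The step from $\mathbf x$ to $\tilde{\mathbf x}$ preserves the parity of functions. The even functions have the orthonormal basis $e^{2\mathrm iju}$, $0\le j<n$, and the step maps $e^{2\mathrm iju}$ to $\cos(j\pi/n)e^{-2\mathrm iju}$. The labels contribute the same fractions as in Eq. (9), with $(-1)^\ell$ replaced by the parity. For odd functions, these have modulus at most $5/8<\cos(\pi/n)$. We thus have a desirable $(\cos\frac\pi n,\cos\frac\pi{2n})$-model.

For $\rho$ near one, take the largest $n$ with $\cos(\pi/n)<\rho$. Then
$$\cos\frac\pi{2n}\le\Lambda^{\rm des}_{C,2}(\rho)\le\Lambda_{C,2}(\rho)\le\sqrt{\frac{1+\rho}2}.$$
Since $1-\rho\sim\pi^2/(2n^2)$, both ends equal $1-(1+o(1))(1-\rho)/4$. ∎

### A.6 Proof of Theorem 3.4

Theorem 3.3(b) gives the limit of $\Lambda_{C,r}$. Theorem 3.3(a) gives the limit of $\Lambda^{\rm des}_{C,r}$ for $\rho>1/4$. Now let $\rho\le1/4$.

**Upper bound.** For $\rho<1/4$, apply Theorem 2.5 with $\tau=2/C$, so that $\bar\rho\to\rho$. For $\rho=1/4$, apply Theorem 2.4, since $R_r(1/4)\to1/2$.

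**Lower bound.** Fix $0<u<\rho$. Take the spherical block model with desirable signs and
$$\eta=u,\qquad c_+=1-2u,\qquad c_-=2u.$$
Conditions 1–3 hold with $\lambda=\eta c_++(1-\eta)c_-=3u-4u^2$. The parameters also satisfy
$$\eta c_+-(1-\eta)c_-=-u,\qquad\eta c_+^2+(1-\eta)c_-^2=u.$$
We bound the nonconstant eigenvalues in Eq. (8).

- For $(\ell,\chi)=(1,1)$, the eigenvalue is $-u$.
- For $\ell\le1$ and $\chi\ne1$, its modulus is at most $u+1/(C-1)$.
- For $\ell\ge2$, Eq. (7) gives $|G_\ell(c)|\le c^2+\mathbb E\zeta^2=c^2+1/(r-1)$. The modulus is therefore at most $u+1/(r-1)$.

For large $r$, this is a desirable $(\rho_0,3u-4u^2)$-model with $\rho_0<\rho$. Lemma A.2 gives $\Lambda^{\rm des}_{C,r}(\rho)\ge3u-4u^2$. Let $r\to\infty$, and then $u\uparrow\rho$. ∎

### A.7 Proof of Theorem 4.1 and Proposition 4.2

*Proof of Theorem 4.1.* Let $\mathbf H=\mathbf H^{(k-1)}$, and let $\mathcal A$ stack the matrices of layer $k$. Stacking and concatenating give the same Frobenius norm, so
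$$\|\mathbf H^{(k)}\|_F^2\le\langle\mathcal A^\top\mathcal A,\mathbf H\mathbf H^\top\rangle\le\sum_j\sigma_j(\mathcal A)^2\sigma_j(\mathbf H)^2\le\sum_j\sigma_j(\mathbf P)\sigma_j(\mathbf H)^2.$$
The second step is Eq. (5). The third follows from Theorem 2.3 by summation by parts. The last sum is at most $\|\mathbf H\|_F^2-(1-\rho)\Gamma(\mathbf H)$, and summing over $k$ proves the bound.

For optimality, fix $r$ large enough for Theorem 3.3(b). By that theorem and Eq. (6), there are graphs with $\sigma_2(\mathbf P)\le\rho$ and symmetric signings $\mathcal A$ for which $\sigma_r(\mathcal A)$ is arbitrarily close to $R_r(\rho)$. Let $\mathbf X$ consist of $r$ orthonormal eigenvectors of $\mathcal A$ with eigenvalues of largest modulus. Then
$$\sum_{K\ge0}\Gamma(\mathcal A^K\mathbf X)\ge\frac{r-1}{1-\sigma_r(\mathcal A)^2}\longrightarrow\frac{r-1}{1-R_r(\rho)^2}=\frac{\|\mathbf X\|_F^2}{1-\rho}.\qquad∎$$

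*Proof of Proposition 4.2.* Let $\mathbf X$ be the all-ones column, and put $b_k=\sqrt{1-\varepsilon_k^2}$. Let $\mathbf e_0,\dots,\mathbf e_C$ be the standard basis indexing the chunks. At layer $k$, give the edge from $j$ to $i$ the coefficient vector $\mathbf P_{ij}(b_k\mathbf e_0+\varepsilon_k\mathbf e_{y_i})$. Let $\psi_k$ keep the first coordinate of each chunk.

The rows of $\mathbf P$ sum to one, because the graph is regular. By induction,
$$\mathbf h_i^{(K)}=\Big(\prod_{k<K}b_k\Big)\big(b_K\mathbf e_0+\varepsilon_K\mathbf e_{y_i}\big).$$
Hence $\Delta_r(\mathbf H^{(K)})=\varepsilon_K\prod_{k<K}b_k$ for every $r<C$. The infinite product is positive by square-summability.

If $(\varepsilon_k)$ is summable, use $b_k=1-\varepsilon_k$ instead. The scores are then probability vectors, and the product is again positive. ∎
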